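# Event-triggered Observability: The Limits of Ellipsoidal and Affine Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Shi and Chen call a linear time-invariant system with event-triggered measurements $\epsilon$-observable if its initial state can be confined to an ellipsoid of trace at most $\epsilon$, and they bound $\epsilon$ by ellipsoidal calculus. This work shows how far that approach can be improved. For every order $n=2s^4$, $s\ge2$, we construct a single-output send-on-delta system on which ellipsoidal calculus and the S-procedure overestimate the optimal $\epsilon$ by a factor $\Omega(n^{3/4})$, whatever the horizon and the parameters. If the noise bound is at least a fixed fraction of the threshold, every affine estimator loses the same factor in worst-case squared error, even with event-dependent gains. The exponent $3/4$ is sharp among sufficiently small perturbations of undamped systems. For exactly undamped systems without process disturbance, the sharp exponent is $1/2$. For arbitrary observable systems the loss is at most $n$.

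**Keywords:** Observability, Event-triggered state estimation, Set-membership filtering, Lower bounds.

## 1 Introduction

An event-triggered sensor saves communication by withholding measurements that have changed little (Miskowicz, 2006). Its silence is informative, and estimators can exploit it (Wu et al., 2013). Under bounded disturbances, each silent instant places the state in a slab. The standard way to combine such constraints is to propagate ellipsoids (Schweppe, 1968; Bertsekas and Rhodes, 1971; Durieu et al., 2001).

Zheng, Shi and Chen (2022) introduced $\epsilon$-observability to measure the resulting accuracy for linear time-invariant (LTI) systems. Their definition allows any finite horizon and any inference rule. Their criterion uses $n$ measurements and a weighted sum of quadratic inequalities, and their observer iterates trace-minimizing ellipsoidal operations. One may hope that longer horizons and better parameters would bring these methods close to the optimum.

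Several known results support this hope. Linear estimators are optimal for the $\ell_\infty$ error (see Baranowski, 2026, for state reconstruction) and under two centered ellipsoidal constraints (Foucart and Liao, 2024). With more constraints, the S-procedure and linear estimators lose a factor logarithmic in the problem size (Nemirovski et al., 1999; Juditsky and Nemirovski, 2018). The logarithm is unavoidable for the S-procedure when the constraints can be chosen freely. These results do not settle the present question: the horizon is unrestricted, and all constraints are time shifts of just two. We know of no earlier lower bound that grows with the order in this setting.

The contributions are as follows.

1. The best $\epsilon$ that the S-procedure can certify is characterized exactly. It is at most $n$ times the optimum (Theorem 1).
2. For infinitely many $n$, single-output systems are constructed on which the loss is $\Omega(n^{3/4})$. The same holds for affine estimators when the noise bound is at least a fixed fraction of the threshold (Theorem 2). Ellipsoidal observers can lose $\Omega(n^{3/4})$ in steady state on stable systems, and $\Omega(n^{1/2})$ under the hypothesis $\|A\|<1$ of Zheng et al. (Corollary 1).
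3. The exponent $3/4$ is sharp near undamped systems. For undamped systems without process disturbance, the sharp exponent is $1/2$ (Theorem 3 and Section 6). Thus an arbitrarily small perturbation changes the worst-case exponent.

Section 2 formulates the problem, and Section 3 characterizes the certified accuracy. Sections 4 and 5 prove the lower and upper bounds. Section 6 gives an explicit example, and Section 7 concludes.

## 2 Problem Formulation

We write $\mathcal E(c,P)=\{x:(x-c)^{\rm T}P^{-1}(x-c)\le1\}$ for $P\succ0$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\lesssim$ hides an absolute constant.

Consider the system

$$x_{k+1}=Ax_k+Q^{1/2}\omega_k,\qquad y_k=Cx_k+v_k, \tag{1}$$

where $x_k\in\mathbb R^n$, $y_k\in\mathbb R$, $\|\omega_k\|\le1$, $v_k^2\le R$, $Q\succeq0$ and $R>0$. The pair $(A,C)$ is observable, and $x_0$ is arbitrary. We call $A$ *undamped* if it is diagonalizable and all its eigenvalues have modulus one.

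The sensor uses send-on-delta with threshold $\Gamma>0$ and held value $h_k$, starting from $h_{-1}=0$:

$$(\gamma_k,h_k)=\begin{cases}(1,y_k),&(y_k-h_{k-1})^2>\Gamma,\\(0,h_{k-1}),&\text{otherwise.}\end{cases}$$

A *record* of horizon $K$ is the sequence $(\gamma_k,h_k)_{k=0}^K$. It is *silent* if all $\gamma_k=0$. A record supplies the constraints

$$\|\omega_k\|^2\le1,\qquad v_k^2/R\le1,\qquad (y_k-h_k)^2/M_k\le1. \tag{2}$$

Here $M_k=\Gamma$ if $\gamma_k=0$, and $M_k=\Gamma_e\in(0,\Gamma]$ is a transmission tolerance otherwise. List these constraints as $q_j\le1$, where each $q_j$ is a function of the unknowns $(x_0,\omega,v)$. We scale the output so that

$$\sqrt R+\sqrt\Gamma=1 .$$

Then $|Cx_k-h_k|\le1$ at every instant.

**Definition 1** (Optimal accuracy). $\epsilon^\star$ is the infimum of all $\epsilon$ such that, for some $K$, every record of horizon $K$ determines an ellipsoid $\mathcal E(c,P)$ with ${\rm Tr}\,P\le\epsilon$ containing all initial states compatible with the record.

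This is the best parameter of $\epsilon$-observability when one horizon serves all initial states, as it does in the criterion of Zheng et al.

**Definition 2** (Certified accuracy). Given a record, an affine function $z$ of the unknowns is *certified* in $\mathcal E(c,P)$ if there are multipliers $a_j\ge0$ such that

$$1-(z-c)^{\rm T}P^{-1}(z-c)\ \ge\ \sum_ja_j(1-q_j) \tag{3}$$

for all real values of the unknowns. The number $\epsilon_c$ is defined like $\epsilon^\star$, with $x_0$ required to be certified in the ellipsoid.

This is the S-procedure. The center, shape and multipliers may depend arbitrarily on the record.

For point estimates, let $e^\star$ be the infimum of the worst-case error $\|\hat x_0-x_0\|^2$ over all horizons and all functions $\hat x_0$ of the record. Let $e_a$ be the same infimum over *affine* estimators

$$\hat x_0=b(\gamma)+\sum_kL_k(\gamma)h_k,$$

whose coefficients may depend on the whole event pattern $\gamma$.

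We investigate two problems:

1. How large can $\epsilon_c/\epsilon^\star$ and $e_a/e^\star$ be for a system of order $n$?
2. Does the loss persist for set-membership observers of stable systems?

## 3 Certified $\epsilon$-Observability

We first check that Definition 2 covers the usual ellipsoidal operations.

**Lemma 1** (Ellipsoidal calculus). *Let $z_i$ be certified in $\mathcal E(c_i,P_i)$, let $\alpha_i>0$ sum to one, and suppose $P=\sum_i\alpha_i^{-1}G_iP_iG_i^{\rm T}\succ0$. Then $\sum_iG_iz_i$ is certified in $\mathcal E(\sum_iG_ic_i,P)$.*

*Proof.* Put $\delta_i=z_i-c_i$ and $\delta=\sum_iG_i\delta_i$. Cauchy–Schwarz gives $\delta^{\rm T}P^{-1}\delta\le\sum_i\alpha_i\delta_i^{\rm T}P_i^{-1}\delta_i$. Now add the inequalities (3) with weights $\alpha_i$. ∎

**Remark 1.** Lemma 1 covers affine images, Minkowski sums, and the intersection rule based on $z=Mz+(I-M)z$. Convex combinations of certified inequalities are also certified. Hence the criterion and the observer of Zheng et al. produce certified ellipsoids for all admissible weights and gains. So do their versions with longer windows.

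Let $S_K$ be the set of initial states from which some admissible disturbance keeps $|Cx_k|\le1$ for $0\le k\le K$. These sets are convex, symmetric and decreasing, and they are compact for $K\ge n-1$. By compactness, the *silent set* $S=\bigcap_KS_K$ consists of the states from which the bound can be kept forever. Such a trajectory stays in $S$ and is therefore bounded. Put

$$T(S)=\inf\{{\rm Tr}\,P:S\subset\mathcal E(0,P)\},\qquad\rho=\max_{x\in S}\|x\|.$$

The next lemma is the standard diameter argument of optimal recovery.

**Lemma 2** (Silent set). *$T(S)\le\epsilon^\star\le4T(S)$ and $\rho^2\le e^\star\le4\rho^2$.*

*Proof.* If $|Cx_k|\le1$, the noise $v_k=-\sqrt R\,Cx_k$ gives $|y_k|\le\sqrt\Gamma$. So all of $S$ is compatible with the silent record. A symmetric set contained in $\mathcal E(c,P)$ is contained in $\mathcal E(0,P)$, which gives the lower bounds.

If two trajectories produce the same record, half their difference starts in $S_K$. Hence $x_0\in\hat x_0+2S_K$ for any compatible $\hat x_0$. Every neighborhood of $S$ contains $S_K$ for large $K$, which gives the upper bounds. ∎

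Certified accuracy is governed by a matrix version of the silent trajectories.

**Definition 3** (Ensemble). An *ensemble of width $d$* is a sequence of real $n\times d$ matrices $X_k,\Omega_k$, $k\ge0$, with

$$X_{k+1}=AX_k+Q^{1/2}\Omega_k,\qquad\|\Omega_k\|_F\le1,\qquad\|CX_k\|\le1 .$$

A *test matrix* is a real $d\times n$ matrix $U$ with $\|Ux\|\le1$ on $S$. Let $\nu$ be the supremum of ${\rm Tr}(UX_0)$ over all widths, ensembles and test matrices.

The number $\nu$ does not depend on the state coordinates. Also, $X_0t\in S$ for every unit vector $t$. Part (a) below is a duality of the kind used in optimal design since Elfving (1952).

**Theorem 1.**

*(a) $\epsilon_c=\max\|X_0\|_*^2$, where the maximum is over all ensembles.*

*(b) $\epsilon_c\le\nu\epsilon^\star$, $e_a\le\nu e^\star$ and $\nu\le n$.*

*(c) If $A$ and $A-I$ are invertible, every ensemble of width $d$ satisfies $e_a\ge\frac{2R}{\pi d}\|X_0\|_*^2$.*

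*Proof.* (a) Suppose $x_0$ is certified in $\mathcal E(c,P)$ on a silent record. For a standard Gaussian $g\in\mathbb R^d$, substitute

$$x_0=X_0g,\qquad\omega_k=\Omega_kg,\qquad v_k=-\sqrt R\,CX_kg$$

into (3). Every $q_j$ has expectation at most one, so $\|P^{-1/2}X_0\|_F\le1$. Therefore

$$\|X_0\|_*^2\le{\rm Tr}(P)\,\|P^{-1/2}X_0\|_F^2\le{\rm Tr}\,P. \tag{4}$$

Conversely, fix $K\ge n-1$ and write $\xi=(x_0,\omega_0,\dots,\omega_{K-1})$ and $J\xi=x_0$. Let $G_j$ run over the linear maps $\xi\mapsto Cx_k$ and $\xi\mapsto\omega_k$. By observability, $\max_j\|G_j\Xi\|_F$ is a norm on matrices $\Xi$ with $n$ columns. Let $\mu_K$ be the maximum of ${\rm Tr}(J\Xi)$ on its unit ball. The Hahn–Banach theorem gives matrices $L_j$ with

$$J=\sum_jL_jG_j,\qquad\sum_j\|L_j\|_F=\mu_K .$$

On every record, $\omega_k$ is certified in $\mathcal E(0,I)$ and $Cx_k=y_k-v_k$ is certified in $\mathcal E(h_k,1)$. Apply Lemma 1 with $\alpha_j=\|L_j\|_F/\mu_K$, omitting zero terms. This certifies $x_0$ in an ellipsoid of trace $\mu_K^2$, nondegenerate because $J$ is onto. Its shape is fixed, and its center is a fixed linear function of $h$.

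As $K\to\infty$, a subsequence of maximizers converges termwise to an ensemble with ${\rm Tr}\,X_0=\lim\mu_K$. This proves (a).

(b) The matrix $UX_0$ is a contraction of rank at most $n$, so $\nu\le n$.

If $S\subset\mathcal E(0,P)$, then $Z=P^{-1/2}X_0$ is a contraction and $Z^{\rm T}P^{-1/2}$ is a test matrix. Thus $\|Z\|_F^2\le\nu$ and $\|X_0\|_*^2\le\nu\,{\rm Tr}\,P$. It follows that $\epsilon_c\le\nu T(S)\le\nu\epsilon^\star$.

Let $\mathcal P$ be the set of all $P$ such that the error of some linear estimator with fixed gains always lies in $\mathcal E(0,P)$. Averaging estimators shows that $\mathcal P$ is convex. We have just shown that $\inf_{\mathcal P}{\rm Tr}\,P\le\nu T(S)$. In the coordinates $Y^{1/2}x$, this gives

$$\inf_{P\in\mathcal P}{\rm Tr}(YP)\le\nu\rho^2\,{\rm Tr}\,Y$$

for $Y\succ0$, and hence for $Y\succeq0$. The minimax theorem yields $e_a\le\inf_{\mathcal P}\|P\|\le\nu\rho^2\le\nu e^\star$.

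(c) Fix an affine estimator of horizon $K$ with worst-case squared error $e<\infty$. Choose $\bar x$ with $C\bar x\ne0$ and $CA^k(A-I)\bar x\ne0$ for $k<K$. For any $r$ and all large $t$, every trajectory starting within distance $r$ of $t\bar x$ triggers at every instant. On these trajectories the error has the form

$$b+D_0x_0+\sum_kL_kv_k+\sum_kN_k\omega_k .$$

Since $r$ is arbitrary, $D_0=0$. So $x_0=\sum_kL_kCx_k-\sum_kN_k\omega_k$ holds identically. Apply this to the columns of the ensemble, and let $\Pi$ be the orthogonal projector onto the range of $X_0$. We obtain

$$\|X_0\|_*\le\sum_k\|\Pi L_k\|+\sum_k\|\Pi N_k\|_F .$$

For any $g\in\mathbb R^n$, maximizing the error in the directions $\pm\Pi g$ gives

$$\sqrt e\,\|\Pi g\|\ge\sqrt R\sum_k|g^{\rm T}\Pi L_k|+\sum_k\|N_k^{\rm T}\Pi g\|.$$

Take $g$ standard Gaussian, and use $\mathbb E\|\Pi g\|\le\sqrt d$, $\mathbb E\|Mg\|\ge\sqrt{2/\pi}\,\|M\|_F$ and $R\le1$. ∎

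## 4 Lower Bounds for Event-triggered Estimation

The construction uses a bank of slightly unstable oscillators. Silence bounds their sum, and the disturbance bound limits the amplitude that each one can have without escaping. Together these constraints make $S$ small. A large ensemble nevertheless exists, because the oscillators grow on separate time scales and the disturbance can stop them one at a time.

### 4.1 State Coordinates

**Lemma 3** (Change of coordinates). *Consider a system with state $z$, with $A$ and $A-I$ invertible and $\|z\|\le r$ on $S$. Suppose an ensemble $Z_k$ of width $d$ and a test matrix $U$ satisfy ${\rm Tr}(UZ_0)\ge\kappa d$, where $\kappa>0$. Then there are coordinates $x=Hz$, depending only on $U$ and $r$, in which $T(S)\le1.2d$, $\|X_0\|_*\ge\kappa d$, and*

$$\epsilon_c\ge\frac{\kappa^2d}{5}\,\epsilon^\star,\qquad e_a\ge\frac{R\kappa^2d}{8}\,e^\star .$$

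*Proof.* Take $H=(U^{\rm T}U+\eta I)^{1/2}$ with $\eta=1/(200r^2n)$. On $S$ we have $z^{\rm T}Wz\le1$, where $W=0.9\,U^{\rm T}U+0.1\,r^{-2}I$. In the new coordinates,

$$T(S)\le{\rm Tr}(H^2W^{-1})\le d/0.9+0.05\le1.2d,\qquad\rho^2\le1.005 .$$

Lemma 2 gives $\epsilon^\star\le5d$ and $e^\star\le5$. Since $UH^{-1}$ is a contraction, $\|HZ_0\|_*\ge\|UZ_0\|_*\ge\kappa d$. Apply Theorem 1(a) and (c). ∎

### 4.2 Choice of Frequencies

We use the mixed-norm inequality of Littlewood (1930). For every complex matrix $(z_{lj})$,

$$\sum_j\Big(\sum_l|z_{lj}|^2\Big)^{1/2}\le\sqrt2\,\max_{\alpha,\beta}\Big|\sum_{l,j}z_{lj}e^{{\rm i}(\alpha_l+\beta_j)}\Big|. \tag{5}$$

It follows by taking the $\alpha_l$ uniformly at random, aligning the terms with the $\beta_j$, and applying Khintchine's inequality.

Fix an integer $s\ge2$, and put

$$d=s^3,\qquad N=s^4,\qquad n=2N,\qquad p=6s^2 .$$

Identify $m\in\{1,\dots,N\}$ with a pair $(l,j)\in\{1,\dots,s\}\times\{1,\dots,d\}$.

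Bose and Chowla (1962) proved that, for every prime $q$, there are $q$ integers in $[1,q^p]$ whose $p$-term sums determine their terms up to order. Taking $N\le q\le2N$, we obtain such integers $b_1,\dots,b_N\le B:=(2N)^p$. For $\phi=(\alpha,\beta,\tau)\in\mathbb R^{s+d+1}$, define

$$\chi_m(\phi)=e^{{\rm i}(\alpha_l+\beta_j+b_m\tau)},$$

$$D=\Big\{z\in\mathbb C^N:\ \max_m|z_m|\le1,\ \ \max_\phi\Big|\sum_mz_m\chi_m(\phi)\Big|\le2s^2\Big\}.$$

The block argument in the next proof follows Montgomery-Smith (1990).

**Lemma 4** (Radius). *Every $z\in D$ satisfies $\|z\|^2\le12s^2$.*

*Proof.* Suppose $\|z\|^2>2p$. Since $|z_m|\le1$, we can greedily form $p$ disjoint index sets, each with $\sum|z_m|^2\in[1,2)$. Let $f(\tau)=\sum_mz_me^{{\rm i}b_m\tau}$. The $p$-term sums of the $b_m$ are distinct, so Parseval's identity for $f^p$ gives

$$\|f\|_\infty^{2p}\ge(p!)^2\sum_{|I|=p}\prod_{m\in I}|z_m|^2\ge(p!)^2 .$$

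The last step keeps only the sets $I$ with one index in each of the $p$ blocks. Thus $\|f\|_\infty\ge p/e>2s^2$, a contradiction. ∎

**Lemma 5** (Random directions). *There are $g_1,\dots,g_N\in\mathbb C^d$ such that, with $Gz={\rm Re}\sum_mz_mg_m$,*

*(i) $\|Gz\|\lesssim s^{5/2}$ for all $z\in D$;*

*(ii) $\|g_m\|\lesssim s^{3/2}$ for all $m$;*

*(iii) $\|\sum_{m>r}\chi_m(\phi)\bar g_m\|\lesssim s^{7/2}$ for all $r$ and $\phi$;*

*(iv) $\sum_m\|g_m\|^2\ge Nd$.*

*Proof.* Let the real and imaginary parts of all entries be independent standard Gaussians. It suffices to show that each property holds with probability at least $0.9$.

(i) Chevet's inequality (see Gordon, 1985) states that

$$\mathbb E\sup_{z\in D}\|Gz\|\le\sqrt d\,\sup_{z\in D}\|z\|+\mathbb E\sup_{z\in D}\langle u,z\rangle,$$

where $u$ is standard Gaussian in $\mathbb C^N=\mathbb R^{2N}$. The first term is $\lesssim s^{5/2}$ by Lemma 4. By (5), used with $\tau=0$, the second is at most

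$$2\sqrt2\,s^2\;\mathbb E\max_{j\le d}\Big(\sum_{l\le s}|u_{lj}|^2\Big)^{1/2}\le2\sqrt2\,s^2\big(\sqrt{2s}+\sqrt{2\log d}\big)\lesssim s^{5/2}.$$

Markov's inequality gives (i).

(iii) For fixed $r$ and $\phi$, the sum is Gaussian in $\mathbb R^{2d}$ with covariance at most $NI$. Its norm exceeds $\sqrt N(\sqrt{2d}+t)$ with probability at most $e^{-t^2/2}$.

The sum is bilinear in $(e^{{\rm i}\alpha_l})$ and $(e^{{\rm i}\beta_j})$, and the unit circle lies in $\sqrt2\,{\rm conv}\{\pm1,\pm{\rm i}\}$. Restricting these variables to fourth roots of unity therefore reduces the supremum by a factor of at most two. By Bernstein's inequality, restricting $\tau$ to $7B$ equally spaced points costs at most another factor of two.

At most $7BN4^{s+d}=e^{O(d)}$ cases remain, because $\log B\lesssim s^2\log s$. A union bound with $t$ a large multiple of $\sqrt d$ gives the bound $O(\sqrt{Nd})=O(s^{7/2})$.

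The same tail estimate and a union bound over $m$ give (ii). The sum in (iv) has mean $2Nd$ and variance $4Nd$, so Chebyshev's inequality gives (iv). ∎

### 4.3 The Main Lower Bound

Choose $\phi^\circ$ whose coordinates, together with $2\pi$, are rationally independent. Put $e^{{\rm i}\theta_m}=\chi_m(\phi^\circ)$. On $\mathbb C^N=\mathbb R^n$, consider

$$z_m(k+1)=(1+a_m)e^{{\rm i}\theta_m}z_m(k)+a_m\omega_m(k),\qquad y_k=s^{-2}\,{\rm Re}\sum_mz_m(k)+v_k, \tag{6}$$

with $\sum_m|\omega_m(k)|^2\le1$. For $a_m>0$ this is a system (1) with $Q\succ0$. The numbers $e^{\pm{\rm i}\theta_m}$ are distinct and different from one. Hence the system is observable, also when all $a_m=0$, and $A$ and $A-I$ are invertible.

By Kronecker's theorem and compactness, there is $K_1\ge1$ such that every $\phi$ has some $0\le k\le K_1$ with

$$\max_m|e^{{\rm i}k\theta_m}-\chi_m(\phi)|\le1/(2s^2). \tag{7}$$

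Starting from $t_0=0$, choose $a_1,\dots,a_N>0$ successively so that

$$a_m\le\frac1{4K_1s^2},\qquad(1+a_m)^{t_{m-1}+n}\le1+s^{-2},\qquad t_m:=t_{m-1}+\lceil1/a_m\rceil. \tag{8}$$

All the $a_m$ can be taken arbitrarily small.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $n=2s^4$, $s\ge2$, there is an observable undamped pair $(A_0,C)$ such that every neighborhood of $(A_0,0)$ contains a pair $(A,Q)$, with $Q\succ0$, for which*

$$\epsilon_c\ge c\,n^{3/4}\,\epsilon^\star>0,\qquad e_a\ge c\,R\,n^{3/4}\,e^\star>0 .$$

*Proof.* **Step 1: the silent set of (6) lies in $D$.** A trajectory that remains in $S$ is bounded. Solving (6) backward gives

$$|z_m(k)|\le a_m\sum_{t\ge0}(1+a_m)^{-t-1}=1 .$$

Substituting this into (6) gives $|z_m(k)-e^{{\rm i}k\theta_m}z_m(0)|\le2ka_m$. Given $\phi$, use the output constraint at the instant supplied by (7):

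$$\Big|{\rm Re}\sum_mz_m(0)\chi_m(\phi)\Big|\le s^2+N\Big(\frac1{2s^2}+2K_1\max_ma_m\Big)\le2s^2 .$$

A common shift of the $\alpha_l$ rotates the sum, so its modulus obeys the same bound. Thus $S\subset D$. By Lemma 5(i), $U=c_1s^{-5/2}G$ is a test matrix for a small absolute constant $c_1$.

**Step 2: an ensemble.** Define envelopes $f_m(k)$ for $k\ge-n$ as follows:

- $f_m(k)=(1+a_m)^k$ for $k\le t_{m-1}$;
- $f_m$ decreases linearly to zero on $[t_{m-1},t_m]$;
- $f_m(k)=0$ for $k\ge t_m$.

Negative times are needed only in Section 4.4. Let the $m$th complex row of $Z_k$, which represents two real rows, be

$$f_m(k)e^{{\rm i}k\theta_m}\zeta_m,\qquad\zeta_m=c_2s^{-3/2}\bar g_m^{\rm T}. \tag{9}$$

The corresponding row of $\Omega_k$ is

$$\frac{f_m(k+1)-(1+a_m)f_m(k)}{a_m}\,e^{{\rm i}(k+1)\theta_m}\zeta_m .$$

It vanishes unless $t_{m-1}\le k<t_m$. On that interval its norm is at most $2(1+s^{-2})\|\zeta_m\|\le3\|\zeta_m\|$. The intervals are disjoint, so $\|\Omega_k\|_F\lesssim c_2$ by Lemma 5(ii).

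Now let $t_{r-1}\le k<t_r$. Then $f_m(k)=0$ for $m<r$, $0\le f_r(k)\le2$, and $|f_m(k)-1|\le s^{-2}$ for $m>r$. By Lemma 5(ii) and (iii), the output row has norm at most

$$c_2s^{-7/2}\Big(\Big\|\sum_{m>r}\chi_m(k\phi^\circ)\bar g_m\Big\|+(Ns^{-2}+2)\max_m\|g_m\|\Big)\lesssim c_2 .$$

The same estimate, with $r=0$, holds for $-n\le k<0$. For $k\ge t_N$ we have $Z_k=0$. So $Z_k$ is an ensemble for a small absolute constant $c_2$.

**Step 3: the pairing.** By Lemma 5(iv),

$${\rm Tr}(UZ_0)=c_1c_2s^{-4}\sum_m\|g_m\|^2\ge c_1c_2d .$$

Apply Lemma 3 with $r^2=12s^2$, and recall that $d=(n/2)^{3/4}$. The optima $\epsilon^\star$ and $e^\star$ are positive because $S\neq\{0\}$. The matrix $H$ does not depend on the $a_m$, so $(A,Q)$ tends to a fixed undamped $(A_0,0)$ as they tend to zero. ∎

**Remark 2.** In unscaled units, the factor $R$ in Theorem 2 is $R/(\sqrt R+\sqrt\Gamma)^2$. It is at least $1/4$ when $R\ge\Gamma$. The bound on $\epsilon_c$ needs no relation between $R$ and $\Gamma$. The estimator that achieves the smaller error uses a very long record, as the logarithmic bounds quoted in Section 1 lead one to expect.

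### 4.4 Set-membership Observers

Reversing time turns Theorem 2 into a statement about the current state of a stable system.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. For every $n=2s^4$, $s\ge2$, there are a Schur stable system (1) with $Q\succ0$ and a number $\epsilon>0$ such that, for all large $k$:*

*(i) every record of horizon $k$ determines an ellipsoid of trace at most $\epsilon$ containing $x_k$;*

*(ii) on the silent record of horizon $k+n$, every ellipsoid in which $x_k$ is certified has trace at least $c\,n^{3/4}\epsilon$, even if a prior ellipsoid for $x_0$ centered at zero is added to (2).*

*There is also a system with $\|A\|<1$ for which this holds with $n^{1/2}$ in place of $n^{3/4}$.*

*Proof.* Replace the system of Theorem 2 by $(A^{-1},C,A^{-1}QA^{-\rm T})$, which is Schur stable. Its state trajectories are the time reversals of the original ones. As in Lemma 2, any two values of $x_k$ compatible with one record differ by an element of $2S_k$, where $S_k$ refers to the original system. Since $T(S)\le1.2d$, (i) holds with $\epsilon=5d$.

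For $k\ge t_N$, reverse the ensemble by setting $X'_t=X_{k-t}$ for $0\le t\le k+n$. Then $X'_0=0$, so the prior constraint holds, and $X'_k=X_0$. The argument for (4) gives ${\rm Tr}\,P\ge\|X_0\|_*^2\gtrsim d^2$, which is (ii).

For the last claim, reverse (6) in its original coordinates. Its state matrix has norm $\max_m(1+a_m)^{-1}<1$. Lemma 4 gives $T(S)\le12s^2n$, so we can take $\epsilon=49s^2n$. In (9), replace the $\zeta_m$ by rows for which $Z_0=I_n/5$. Then $\|\Omega_k\|_F\le3\sqrt2/5$, and the output row has norm $\frac15s^{-2}(\sum_mf_m(k)^2)^{1/2}\le\frac14$. This ensemble gives ${\rm Tr}\,P\ge n^2/25\gtrsim n^{1/2}\epsilon$. ∎

**Remark 3.** The extra $n$ measurements in (ii) cover the delay in the observer of Zheng et al. No retuning of that observer removes the loss.

## 5 Sharpness of the Exponents

By Theorem 1(b), an upper bound on $\nu$ bounds both losses in all state coordinates.

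**Theorem 3.** *Let $(A_0,C)$ be an observable undamped pair.*

*(a) If $A=A_0$ and $Q=0$, then $\nu\le\sqrt{2n}$.*

*(b) There is a neighborhood of $(A_0,0)$, depending on $(A_0,C)$, in which every $(A,Q)$ with $Q\succ0$ has $\nu\lesssim n^{3/4}$.*

*Proof.* By observability, the eigenvalues of $A_0$ are distinct. For $A$ near $A_0$, choose eigenvectors $u_j$ with $Au_j=\lambda_ju_j$ and $Cu_j=1$. In the coordinates $x=\sum_jz_ju_j$,

$$z_j(k+1)=\lambda_jz_j(k)+B_j\omega_k,\qquad Cx_k=\sum_jz_j(k),$$

where the $B_j$ are complex rows. Write the initial matrix of an ensemble as $X_0=\sum_ju_jV_j$ with complex rows $V_j$. Then

$${\rm Tr}(UX_0)\le\sum_j\|V_j\|\,\|Uu_j\|. \tag{10}$$

(a) Averaging $\|\sum_j\lambda_j^kV_j\|^2\le1$ over $k$ gives $\sum_j\|V_j\|^2\le1$. The real and imaginary parts of $u_j$ lie in $S$, so $\|Uu_j\|\le\sqrt2$. Now apply Cauchy–Schwarz to (10).

(b) Since $\nu\le n$, we may assume $n\ge2$. In this proof, $O(\cdot)$ and $o(1)$ refer to $(A,Q)\to(A_0,0)$ and may depend on $(A_0,C)$. In particular, $0<\|B_j\|=o(1)$.

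For each unstable mode, put $a_j=|\lambda_j|-1>0$ and $r_j=\|B_j\|/a_j$. Group these modes into classes $I_l=\{j:2^{-l-1}<a_j\le2^{-l}\}$, and define

$$\|z\|_\#=\max\Big\{\sum_j|z_j|,\ \max_l\sum_{j\in I_l}|z_j|/r_j\Big\}.$$

**Step 1: quadratic bounds on the ensemble.** We claim that, sufficiently near $(A_0,0)$,

$$\sum_j\|V_j\|^2\le2,\qquad\sum_{j\in I_l}\|V_j\|^2/r_j^2\le6\quad\text{for every }l. \tag{11}$$

Since the eigenvalues of $A_0$ are distinct, there is a fixed $L$ such that, near $A_0$,

$$\frac1L\sum_{k<L}\Big\|\sum_j\lambda_j^kV_j\Big\|^2\ge0.8\sum_j\|V_j\|^2$$

for all rows $V_j$. For $k<L$, the inner sum is $CX_k+o(1)$. This gives the first bound.

Ensembles are bounded. For $j\in I_l$ it follows that

$$V_j/r_j=-\sum_{k\ge0}\psi_j(k)\Omega_k,\qquad\psi_j(k)=a_j\lambda_j^{-k-1}B_j/\|B_j\| .$$

Put $a=2^{-l}$ and $w_k=(1+a/2)^{-k}$. The Gram matrix of the sequences $\psi_j(k)/\sqrt{w_k}$, $j\in I_l$, has entries of modulus at most

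$$\frac{a_ja_{j'}}{|\lambda_j\bar\lambda_{j'}-1-a/2|}.$$

This is at most $a$ on the diagonal and $O(a^2)$ off it. As $a=o(1)$, the Gram matrix eventually has norm at most $2a$. The second sum in (11) is therefore at most $2a\sum_kw_k\|\Omega_k\|_F^2\le6$.

**Step 2: a bound on test matrices.** We claim that

$$\Big\|U\sum_jz_ju_j\Big\|\le46\,\|z\|_\#\qquad\text{for all }z\in\mathbb C^n. \tag{12}$$

Let $\|z\|_\#\le1$. For $j\in I_l$, define a complex input supported on $2^l\le k<2^{l+1}$ by

$$\omega_k^j=-\kappa_j\frac{z_j}{r_j}\frac{B_j^*}{\|B_j\|}\Big(\frac{\lambda_j}{|\lambda_j|}\Big)^{k+1},\qquad\frac1{\kappa_j}=a_j\sum_{k=2^l}^{2^{l+1}-1}|\lambda_j|^{-k-1}\ge\frac1{2e^2}.$$

Different classes use disjoint time windows, so $\omega=\sum_j\omega^j$ satisfies $\|\omega_k\|\le15$.

Drive the system with $\omega$. For each unstable mode $i$, take the bounded solution $-\sum_{t\ge k}\lambda_i^{k-t-1}B_i\omega_t$. Start every other mode $i$ at $z_i$. There are three kinds of contributions:

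- The response of mode $j$ to $\omega^j$ equals $z_j$ at time zero, and its modulus never exceeds $15|z_j|$.
- The response of a mode $i\ne j$ to $\omega^j$ is a geometric sum. Its terms have modulus at most $15\|B_i\|$ and its ratio is bounded away from one. So it is $O(\|B_i\|)$, uniformly in time.
- The free response of a mode with $|\lambda_i|\le1$ has modulus at most $|z_i|$.

Thus $|Cx_k|\le15+o(1)\le16$ for all $k$. The real and imaginary parts of $x_0/16$ lie in $S$, so $\|Ux_0\|\le23$.

The initial modal vector differs from $z$ only in the unstable coordinates, and there by $O(\|B_i\|)=O(a_ir_i)$. This difference has $\#$-norm $o(1)$, which is eventually at most $1/2$. The best constant $M$ in (12) therefore satisfies $M\le23+M/2$, proving the claim.

**Step 3: sparse sampling.** Let $\xi_j$ be independent Bernoulli variables with mean $n^{-1/2}$, and let $\sigma_j$ be independent random signs. Put $z_j=\xi_j\sigma_j\|V_j\|$. By (11), $\|z\|_\#/\sqrt6$ is the maximum of at most $n+1$ variables of the form

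$$Y=\sum_j\xi_j\eta_j,\qquad\eta_j\ge0,\qquad\sum_j\eta_j^2\le1 .$$

Take $\vartheta=\frac12\log n$. Since $e^{\vartheta\eta}-1\le\vartheta\eta+\eta^2e^\vartheta$ for $0\le\eta\le1$,

$$\mathbb Ee^{\vartheta Y}\le\exp\big(n^{-1/2}(\vartheta\sqrt n+e^\vartheta)\big)=e\sqrt n .$$

For $t\ge8$, the maximum exceeds $t$ with probability at most $(n+1)e\,n^{(1-t)/2}\le2^{4-t/2}$. Hence $\mathbb E\|z\|_\#^2\lesssim1$. Squaring (12) and taking expectations gives

$$n^{-1/2}\sum_j\|V_j\|^2\|Uu_j\|^2\lesssim1 .$$

Cauchy–Schwarz in (10) now yields ${\rm Tr}(UX_0)\lesssim n^{1/2}n^{1/4}$. ∎

**Remark 4.** The systems of Theorem 2 can be chosen inside the neighborhood of Theorem 3(b). For them $\epsilon_c/\epsilon^\star=\Theta(n^{3/4})$, with no logarithmic gap.

## 6 An Explicit Example

This section shows that Theorem 3(a) is sharp up to a factor of ten. The example realizes, as a dynamical system, a known fact about Banach spaces: injective tensor products of $\ell_1$ spaces contain uniformly complemented Euclidean subspaces (Cabello Sánchez et al., 2006).

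Let $n=2s^2$, and let $\alpha_1,\dots,\alpha_s,\beta_1,\dots,\beta_s,2\pi$ be rationally independent. Consider the undamped system with $Q=0$ given by

$$z_{lj}(k+1)=e^{{\rm i}(\alpha_l+\beta_j)}z_{lj}(k),\qquad y_k={\rm Re}\sum_{l,j=1}^sz_{lj}(k)+v_k .$$

Let $F_{lj}=e^{2\pi{\rm i}lj/s}$. Identify $\mathbb C^s$ with $\mathbb R^d$, where $d=2s$, and define

$$(Uz)_j=\frac1{\sqrt2}\sum_l\bar F_{lj}z_{lj},\qquad(Z_0t)_{lj}=\frac1sF_{lj}t_j .$$

By Kronecker's theorem, the maximum in (5) is at most one on $S$. Applying (5) to the transpose gives

$$\|Uz\|\le\frac1{\sqrt2}\sum_l\Big(\sum_j|z_{lj}|^2\Big)^{1/2}\le1,$$

so $U$ is a test matrix. Since $F/\sqrt s$ is unitary,

$$\|CA^kZ_0\|=\frac1s\big\|F^{\rm T}(e^{{\rm i}k\alpha_l})_l\big\|=1,$$

so $A^kZ_0$ is an ensemble. Finally, $UZ_0=I_d/\sqrt2$.

In the coordinates supplied by Lemma 3 with $\kappa=1/\sqrt2$, that lemma and Theorem 3(a) give

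$$\frac{\sqrt{2n}}{10}\le\frac{\epsilon_c}{\epsilon^\star}\le\sqrt{2n},\qquad\frac{R\sqrt{2n}}{16}\le\frac{e_a}{e^\star}\le\sqrt{2n}.$$

## 7 Conclusion

Ellipsoidal calculus cannot determine the parameter of $\epsilon$-observability within a constant factor, even with one output, an unlimited horizon and optimal tuning. Along the orders considered, its worst-case loss is of order $n^{1/2}$ for undamped systems without process disturbance and $n^{3/4}$ for their small perturbations. Affine estimators have the same exponents when the noise bound is at least a fixed fraction of the threshold.

Two questions remain open. Over all observable single-output systems, the worst-case exponent is only shown to lie in $[3/4,1]$. Also, the lower bounds do not cover higher-degree sum-of-squares certificates, such as those of Tang et al. (2023).
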